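\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,booktabs,algorithm,algorithmic,natbib,hyperref}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
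\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Walk}{\mathrm{Walk}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\Reg}{\mathrm{Reg}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Almost-Linear Memory Suffices for Reset-Free Reinforcement Learning in Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether the inexpensive updates of Temporal Difference (TD) learning can find near-optimal behavior from one uninterrupted trajectory. With $d$ features, TD(0) evaluates a fixed policy in $\cO(d)$ memory, without projections and at a rate that does not depend on the curvature. For control, the existing general guarantees use at least $d^2$ memory, and many also use resets. We show that neither is necessary. In every discounted linear Markov decision process with effective horizon $H$, and for every fixed $k$, our algorithm has expected regret at most $\varepsilon T$ plus a polynomial that does not depend on $T$, while storing $\tO\bigl(d\,(dH/\varepsilon)^{1/k}\bigr)$ numbers. With $\tO(d)$ memory, the additive term is quasi-polynomial. We assume nothing about mixing, reachability, coverage, or curvature. The proof builds virtual resets from signed combinations of future transitions. It then shows, by a volume argument, that the dynamics cannot obstruct these resets at more than a few time scales.
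\end{abstract}

\section{Introduction}

Temporal Difference (TD) learning~\citep{sutton} owes much of its appeal to how little it asks for. It follows one stream of experience, keeps one vector of $d$ weights, and discards each transition after using it.

For policy evaluation, theory now supports this picture. \citet{bhandari} proved a ``robust'' rate, independent of the smallest eigenvalue $\omega$ of the feature covariance, for a projected form of TD(0). \citet{lee25} removed the projection, and \citet{lee26} obtained robust and fast rates with one stepsize. All three results concern a fixed policy whose Markov chain mixes.

However, policies are usually evaluated in order to improve them, and \citet{lee25} name Q-learning among the next targets for their technique. Robustness matters even more in control. A learner that has not yet explored has $\omega$ close to zero, and it may visit only a small part of the state space. The algorithms that provably overcome this difficulty store $d\times d$ matrices, and most of them also store past transitions. Those that discard the transitions regenerate them by resetting the environment (Table~\ref{tab}). This leaves a basic question:
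\begin{quote}
\emph{Can a learner with little more than the memory of TD(0) learn to act near-optimally from a single trajectory, with no assumption on how that trajectory mixes?}
\end{quote}
The answer is not clear in advance. Some simple learning problems require either quadratic memory or exponentially many samples~\citep{raz}. Moreover, without resets, an exploratory action can carry the learner away from the very states that it was studying.

\begin{table}[t]
\centering\small
\caption{Finite-time guarantees with $d$ linear features. The analysis of \citet{jin20} is episodic, but allows arbitrary initial states. We give the sample complexities in Section~\ref{sec:comparison}.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
Paper & Control & Reset-free & Mixing-free & Memory\\
\midrule
\citet{lee25,lee26} & no & yes & no & $\cO(d)$\\
\citet{chen} & yes & yes & no & $\cO(d)$\\
\citet{jin20} & yes & episodic & yes & $\ge d^2$ and past data\\
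\citet{hong} & yes & yes & yes & $\ge d^2$ and past data\\
\citet{moulin} & yes & no & yes & $\ge d^2$ and past data\\
\citet{zanette} & yes & no & yes & $\tO(d^3H^2)$\\
\midrule
\textbf{This paper}, Theorem~\ref{thm:main} & yes & yes & yes & $\tO(d\,(dH/\varepsilon)^{1/k})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
We answer the question positively for linear Markov Decision Processes (MDPs). For any fixed $k$, polynomially many steps of one trajectory suffice to reach average regret $\varepsilon$, with memory $\tO(d\,(dH/\varepsilon)^{1/k})$. Each step costs about as much as reading the features of the current state. To our knowledge, this is the first polynomial guarantee for this problem with memory subquadratic in $d$. All weight vectors are trained by unprojected first-order updates.

The main new ingredient is a reduction that removes resets at a small cost in memory. The algorithm is more elaborate than Q-learning and its polynomial has high degree, so the result settles what is possible rather than what is practical.

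\section{Related Work}

The asymptotic theory of linear TD is due to \citet{tsitsiklis}. Besides the robust rates above, \citet{kobeissi} proved an $\omega$-free $\cO(1/T)$ rate for independent samples. For linear Q-learning, \citet{chen} obtained rates under ergodicity and a restrictive condition on the behavior policy. \citet{meyn} proved boundedness under suitable exploration, but this does not imply convergence to an optimal policy~\citep{mehta}.

In tabular MDPs, Delayed Q-learning learns from one trajectory with memory linear in the number of parameters~\citep{strehl}. For linear MDPs, \citet{jin20} introduced optimistic least-squares value iteration. It was carried to continuing problems by \citet{wei21} and \citet{hong}. Its memory was reduced by \citet{zanette} and \citet{john}, who retain covariance matrices. Another line of work assumes that the learner may return to visited states~\citep{li,yin}. We simulate a weak form of that access.

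Our construction borrows several ideas. Its inner routine combines policy covers~\citep{agarwal}, statewise exponential weights~\citep{evendar}, bonuses computed from the current policy~\citep{luo,sherman}, and stopping at uncertain states~\citep{brafman,cassel,moulin}. It measures uncertainty with randomly initialized regressors~\citep{burda,ash}. The reduction uses statistical queries~\citep{kearns}, the iteration of \citet{kaczmarz}, and the perceptron argument~\citep{novikoff}. It also uses the fact that one measure of small mass dominates all the transitions of a low-rank MDP~\citep{awerbuch,xie}. Trading time for memory by recursion goes back to \citet{savitch}; see \citet{blanchard} for its use in optimization.

\section{Notation and Assumptions}

Vectors and matrices are bold, vector norms are Euclidean, and $\|\be\|_{\bSig}^2=\be^\top\bSig\be$. For a measure $\nu$ and a function $f$, we write $\nu(f)=\sum_s\nu(s)f(s)$.

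\subsection{Discounted Markov Decision Processes}

The MDP has a finite state space $\cS$ of arbitrary size, $A\ge2$ actions, a transition kernel $P$, rewards $r(s,a)\in[0,1]$, and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$, let $(Pf)(s,a)=\sum_{s'}P(s'\mid s,a)f(s')$, and let $V^*$ and $Q^*$ be the optimal value functions.

\paragraph{Interaction and regret.}
The initial state $s_0$ is arbitrary. At time $t$, the learner chooses $a_t$, observes $r_t=r(s_t,a_t)$, and moves to $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. The process is never restarted. Since actions may be irreversible, we compare each action with the best one at the same state:
\[
\Reg(T)=\E\sum_{t=0}^{T-1}\bigl(V^*(s_t)-Q^*(s_t,a_t)\bigr).
\]

\subsection{Linear Function Approximation}

Our only structural assumption is that of \citet{jin20}, who take $B=\sqrt d$.

\begin{assumption}\label{ass}
There are features $\bphi(s,a)\in\R^d$ with $\|\bphi(s,a)\|\le1$, and unknown $\bth_r,\bmu(s')\in\R^d$, such that
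\[
r(s,a)=\bphi(s,a)^\top\bth_r,\qquad P(s'\mid s,a)=\bphi(s,a)^\top\bmu(s').
\]
Moreover, $\|\bth_r\|\le B$ and $\|\sum_{s'}f(s')\bmu(s')\|\le B\|f\|_\infty$ for every $f:\cS\to\R$.
\end{assumption}

Taking $f=1$ shows that $B\ge1$. The normalized value $q^*=Q^*/H$ lies in $[0,1]$ and equals $\bphi^\top\bth^*$ for some $\bth^*$ with $\|\bth^*\|\le B$.

\paragraph{Greedy policies.}
Given $\bth$, let $a_{\bth}(s)$ be the first action that maximizes $\bphi(s,a)^\top\bth$. Leaving $\bth$ implicit, we write
\[
\bx(s)=\bphi(s,a_{\bth}(s)),\qquad \Delta(s)=\max_aq^*(s,a)-q^*(s,a_{\bth}(s))\in[0,1].
\]

\paragraph{Memory.}
The learner knows $d$, $A$, $B$, and $\gamma$. It can evaluate the features of the current state only. Its memory is the number of real numbers that it stores, and it handles them by ordinary numerical operations.

\paragraph{A dominating measure.}
The following known fact is used only in the analysis.

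\begin{lemma}\label{lem:dom}
There is a measure $\bar\nu$ with $\bar\nu(\cS)\le d$ and $P(\cdot\mid s,a)\le\bar\nu$ for all $(s,a)$.
\end{lemma}
\begin{proof}
Among the features, choose a basis $\{\bphi(s^i,a^i)\}$ of their span with maximal volume. By Cramer's rule, every feature has coefficients in $[-1,1]$ in this basis. Hence $\bar\nu=\sum_iP(\cdot\mid s^i,a^i)$ works.
\end{proof}

\section{Reset-Free Control with Unprojected Updates}

The learner keeps a vector $\bth$ and almost always acts greedily with respect to it. In the background, it searches for evidence that $\bth$ is wrong. We first describe how to find such evidence when the starting distribution is fixed.

\paragraph{The tester.}
An \emph{experiment} is a randomized procedure that starts at the current state, takes at most $2H$ actions in expectation, and outputs $\bo\in\R^d$ with $\|\bo\|\le1$. Its \emph{value} under a measure $\nu$ is $\sum_s\nu(s)\E[\bo\mid\text{start at }s]$.

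\begin{proposition}\label{prop:test}
Let $\delta,p\in(0,1)$. There are $R$ and $\sigma\le1$, with $R$ and $1/\sigma$ polynomial in $d,A,B,H,1/\delta,\log(1/p)$, and a randomized \emph{tester} with the following properties. Given $\bth$, it requests the values of $R$ experiments, one after another. It stores $\cO(d\log^2(dABH/(\delta p)))$ numbers. It then either passes or returns a vector $\bg$ with
\begin{equation}\label{eq:g}
\|\bg\|\le3,\qquad \bg^\top\bth\le\frac{\delta}{8B}\|\bth\|.
\end{equation}
Let $\nu\le\bar\nu$ have mass at most $1$. Suppose that the answers depend on the tester's random choices only through the experiments requested so far. With probability at least $1-p$, if all the answers are within $\sigma$ of the values under $\nu$, then
\begin{enumerate}
\item[(i)] any returned vector satisfies $\bg^\top\bth^*\ge\delta/4$;
\item[(ii)] a vector is returned whenever $\nu(\Delta)\ge\delta$.
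\end{enumerate}
\end{proposition}

The tester is an actor--critic method with an unprojected TD(0) critic. We construct it in Appendix~\ref{app:test}. The main difficulty is to answer all of its requests under the same $\nu$, without resets.

\paragraph{Virtual resets.}
Suppose that we stored $\bz=\bx(y)$ at some state $y$, called the \emph{anchor}, and that we later see features $\bx_1,\dots,\bx_n$. Set
\begin{equation}\label{eq:kac}
\brho_0=\bz,\qquad c_i=\eta\,\bx_i^\top\brho_{i-1},\qquad \brho_i=\brho_{i-1}-c_i\bx_i.
\end{equation}
Then $\bz=\sum_ic_i\bx_i+\brho_n$. Transitions are linear in the features. So, if $\brho_n$ is small, the later transitions weighted by $c_i$ imitate a transition from $y$.

\begin{algorithm}[t]
\caption{Reset-free control}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Main loop:} set $\bth=\mathbf0$ and call $\Walk_k$ repeatedly. Whenever a tester returns $\bg$, abort all running walks, erase their slots, set $\bth\leftarrow\bth+\bg$, and continue.
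\STATE \textbf{$\Walk_0$:} take the action $a_{\bth}(s)$ at the current state $s$, and return.
\STATE \textbf{$\Walk_{j+1}$:} begin with $\bar m$ empty slots and no job.
\LOOP
\STATE Call $\Walk_j$.
\STATE With probability $1/\Lambda$, erase the slots and return.\label{line:stop}
\IF{the call belonged to a job}
\STATE Advance that job, and complete it if this was its last call.
\ELSE
\STATE \emph{Draw} at most one of the following exclusive events, at the current state $s$:
\STATE \quad with probability $m/\Lambda$, open an empty slot, if there is one, with anchor $s$;
\STATE \quad for each open slot, with probability $\lambda$, start a rehearsal;
\STATE \quad for each active slot with $\bxi^\top\bx(s)\le2\beta$, with probability $\lambda'$, start a probe.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\paragraph{Slots and jobs.}
Algorithm~\ref{alg} applies this idea at $k$ nested time scales. A newly opened \emph{slot} with anchor $y$ holds $\bz=\bx(y)$, a fresh tester, and three vectors $\bxi=\hat\bz=\hat\bo=\mathbf0$. It is initially \emph{active}. A slot works through two kinds of \emph{job}. In both, $s$ is the state where the job starts, and \eqref{eq:kac} is run with $\bx_i$ equal to the greedy feature at the end of the job's $i$-th call.

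\begin{itemize}
\item A \emph{rehearsal} observes the next $n$ calls, and then sets
\[
\bxi\leftarrow\bxi+\lambda\bigl(\|\brho_n\|-\bxi^\top\bx(s)\bigr)\bx(s).
\]
Thus $\bxi$ learns to forecast whether a virtual reset would succeed.
\item A \emph{probe} draws $\tau$ uniformly from $\{1,\dots,n\}$ and observes the next $\tau+1$ calls. It then performs the experiment that the tester is waiting for, obtains $\bo$, and sets
\[
\hat\bz\leftarrow\hat\bz+\frac nMc_\tau\bx_\tau,\qquad \hat\bo\leftarrow\hat\bo+\frac nMc_\tau\bo.
\]
\end{itemize}
After each batch of $M$ probes, the slot checks whether $\|\hat\bz-\bz\|\le4\beta$. If so, it gives $\hat\bo$ to the tester as its answer and resets both sums. The slot becomes inactive if the check fails or the tester passes. All the parameters are listed in Appendix~\ref{app:par}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following holds under Assumption~\ref{ass}. Let $\varepsilon\in(0,1]$, let $X=dABH/\varepsilon$, and let $k$ be an integer with $1\le k\le\lceil\log_2(4dH/\varepsilon)\rceil$. For every initial state and every $T$, Algorithm~\ref{alg} satisfies
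\[
\Reg(T)\le\varepsilon T+X^{C(k+1)}.
\]
It stores $\cO\bigl(k^3\,d\,(dH/\varepsilon)^{1/k}\log^3X\bigr)$ numbers and uses $\cO(k^2dA\log^2X)$ operations per step.
\end{theorem}

For constant $k$, the additive term is polynomial. For the largest $k$, the memory is $\cO(d\log^6X)$ and the additive term is $X^{\cO(\log X)}$. The theorem also covers undiscounted problems.

\begin{corollary}\label{cor}
Suppose also that $J^*+h(s)=\max_a(r+Ph)(s,a)$ for all $s$, where $J^*\in\R$ and $\max h-\min h\le D$ for a known $D\ge1$. For fixed $k$, Algorithm~\ref{alg} with $H=2D/\varepsilon$ and accuracy $\varepsilon/2$ stores $\tO(d\,(dD/\varepsilon^2)^{1/k})$ numbers and satisfies
\[
TJ^*-\E\sum_{t<T}r_t\le\varepsilon T+(dABD/\varepsilon)^{\cO(k)}.
\]
\end{corollary}

\paragraph{Is a mixing time hidden in the bound?}
No. The MDP may be periodic or contain traps, and its policies may take arbitrarily long to cross the state space. The features may be linearly dependent. Neither the algorithm nor the bound involves $|\cS|$ or $\omega$, and the algorithm does not need $T$.

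\subsection{Detailed Comparison with Previous Results}\label{sec:comparison}

\paragraph{Comparison with robust rates for TD(0).}
\citet{lee25} estimate the value of one policy at rate $\tO(\|\bth^*\|^2/\sqrt T)$, once $T$ is large relative to the mixing time. Our result also avoids projections and curvature, but it finds near-optimal actions and has no mixing requirement. In exchange, it assumes a linear MDP, which their evaluation result does not need.

\paragraph{Comparison with least-squares methods.}
The methods of \citet{jin20}, \citet{zanette}, \citet{hong}, and \citet{moulin} have regret of order $\sqrt T$ in their respective settings. Their sample complexity is therefore of order $\varepsilon^{-2}$, which is much better than our $X^{\cO(k)}$. Our gain is in memory and time per step. If $H$ and $1/\varepsilon$ are at most polynomial in $d$, we use $\tO(d^{1+c})$ memory for any desired $c>0$. Among these methods, only that of \citet{zanette} discards past data, and it uses $\tO(d^3H^2)$ memory together with resets.

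\section{Proof Sketch and Differences with Prior Proofs}

\paragraph{Prior work: Keeping the data.}
Exploration requires solving many regression problems in sequence, each with a target determined by the previous ones. Least-squares value iteration solves all of them on the same stored transitions, and a covariance matrix certifies where the solutions can be trusted.

\paragraph{Prior work: Regenerating the data.}
Policy covers and policy replay draw new transitions from old policies. This reproduces the old distribution only because every episode starts in the same way.

\paragraph{Our approach: Turning obstruction into movement.}
Picture the state space as a collection of regions, each of which traps the greedy policy. While the learner stays in one region, features recur and \eqref{eq:kac} provides virtual resets. An experiment, however, may push the learner into another region. We can suspend the tester and open a new one there. Since there may be $d$ regions, doing so everywhere costs $d^2$ memory.

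Suppose that we allow only about $m$ testers. Either one of them finishes, or the learner is pushed through about $m$ regions. In the second case, the failed procedure is itself a way of traveling through $m$ regions. It erases its memory on return, so its repeated calls form a Markov chain, whose regions are $m$ times larger. We can run the same procedure on top of this chain. By Lemma~\ref{lem:dom}, the total volume is at most $d$, so the regions cannot keep growing.

A general MDP has no such regions, and the next lemma replaces them. Fix $\bth$. Let $K_j(s,s')$ be the probability that $\Walk_j$, started at $s$, returns at $s'$ without being aborted.

\begin{lemma}[Spreading]\label{lem:spread}
For all $0\le j\le k$, $s\in\cS$, and $G\subseteq\cS$,
\[
\bigl(K_j(\Delta\one_G)\bigr)(s)\le\frac{\bar\nu(G)}{m^j}+4j\delta.
\]
\end{lemma}

With $G=\cS$, the lemma says that a top-level walk rarely ends at a state where the greedy action is poor. The stopping rule is memoryless, so the final state of a walk represents all of its greedy steps. Consequently, each top-level walk has small regret compared with its nominal length $\Lambda^k$. The perceptron argument shows that few walks are aborted, and Theorem~\ref{thm:main} follows. Appendices~\ref{app:tech}--\ref{app:test} contain the full proofs.

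\paragraph{Average reward.}
We end with the reduction to discounting, which follows \citet{wei20}.
\begin{proof}[Proof of Corollary~\ref{cor}]
Shift $h$ so that $-D\le h\le0$, and let $W=HJ^*+h$. Since $\gamma Ph\ge Ph$, we have $\max_a(r+\gamma PW)\ge W$. Hence $V^*\ge W$, and $V^*/H\ge J^*-\varepsilon/2$. Telescoping gives
\[
\Reg(T)=\E\sum_{t<T}\bigl(V^*(s_t)-r_t-\gamma V^*(s_{t+1})\bigr)\ge\E\sum_{t<T}\bigl(V^*(s_t)/H-r_t\bigr)-H.
\]
Now apply Theorem~\ref{thm:main}, lowering $k$ to its largest allowed value if necessary.
\end{proof}

\section{Conclusion}

We showed that linear MDPs can be learned from one trajectory with polynomially many samples and almost-linear memory, with no resets and no condition on mixing, coverage, or curvature. We did not obtain $\tO(d)$ memory and polynomial sample complexity at the same time, and we do not know whether the trade-off in Theorem~\ref{thm:main} is necessary. Finding a method with a small exponent is also open.

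\appendix

\section{Summary of Notation}\label{app:par}

The parameters of Algorithm~\ref{alg} are
\begin{gather*}
\delta=\frac{\varepsilon}{24kH},\qquad m=\bigl\lceil(4dH/\varepsilon)^{1/k}\bigr\rceil,\qquad \bar m=\bigl\lceil(m+1)\log(1/\delta)\bigr\rceil,\\
\Lambda=X^C,\qquad p=\Lambda^{-k-2},\qquad \lambda=\Lambda^{-1/3},\qquad \lambda'=\Lambda^{-5/6}.
\end{gather*}
With $R$ and $\sigma$ from Proposition~\ref{prop:test}, we set
\[
\beta=\frac{\sigma}{8B},\qquad \eta=\frac{\beta\delta}{2},\qquad n=\Bigl\lceil\frac d{\eta^3}\Bigr\rceil,\qquad M=\Bigl\lceil\frac{8dn^2}{\beta^2}\log\frac{2dR}{p}\Bigr\rceil.
\]
We choose $C$ so that
\begin{equation}\label{eq:Lambda}
\Lambda^{1/6}\ge6\bar mB^2HRM/\delta.
\end{equation}
The right side depends on $C$ only through $\log(1/p)=(k+2)C\log X$. It is therefore at most $(CX)^c$ for an absolute constant $c$. Since $X\ge2$, a large absolute $C$ satisfies \eqref{eq:Lambda}. In particular, the probabilities in a draw sum to at most one.

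\paragraph{Conventions.}
In Appendices~\ref{app:tech}--\ref{app:spread}, we fix $\bth$ and $j$ and write $K=K_j$. Every call to $\Walk_j$ starts with empty slots. Hence the end states of consecutive calls form a Markov chain with substochastic kernel $K$. After an abort, we define all later features $\bx_i$ and outputs $\bo$ to be zero. The \emph{unstopped} $\Walk_{j+1}$ is the process obtained by omitting line~\ref{line:stop} at level $j+1$. The actual walk is this process, cut at the end of call $N$, where $N$ is an independent geometric variable with mean $\Lambda$.

For $\|\bz\|\le1$, let $f_{\bz}(s)=\E\|\brho_n\|\in[0,1]$, where \eqref{eq:kac} is run on $n$ consecutive calls starting from $s$. Define
\[
\cN(y)=\{s:f_{\bx(y)}(s)\le\beta\}.
\]
These are the states from which a virtual reset to $y$ works. We call $y$ \emph{useful} if $(K\Delta)(y)\ge\delta$.

\section{Technical Lemmas}\label{app:tech}

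\begin{lemma}\label{lem:linear}
The following hold.
\begin{enumerate}
\item[(a)] $K(s,\cdot)\le\bar\nu$ for every $s$.
\item[(b)] $f_{\bz}(s)=\bx(s)^\top\bxi_{\bz}$ for some $\bxi_{\bz}$ with $\|\bxi_{\bz}\|\le B$.
\item[(c)] For every experiment, there is a matrix $\bW$ of operator norm at most $B$ such that, for every $s$, its value under $K(s,\cdot)$ is $\bW\bx(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j=0$, (a) is Lemma~\ref{lem:dom}. Conditioning on the start of call $N$ writes $K_{j+1}(s,\cdot)$ as a combination of rows of $K_j$, with nonnegative weights of total at most one. This proves (a) by induction.

A walk from $s$ begins with a greedy transition and makes no other use of $s$. So, the expectation of any statistic of the subsequent process with values in $[-1,1]$ has the form $\bx(s)^\top\sum_{s'}f(s')\bmu(s')$ with $\|f\|_\infty\le1$. This gives (b). For (c), let $\bar\bo(s')$ be the expected output given that the first transition leads to $s'$. Take $\bW=\sum_{s'}\bar\bo(s')\bmu(s')^\top$. Then $\|\bW^\top\bv\|\le B$ for every unit vector $\bv$.
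\end{proof}

The next lemma shows that a typical feature is reconstructed by the features that follow it, whether or not the chain mixes.

\begin{lemma}\label{lem:recon}
Let $\varphi(y)=\sum_{s}K(y,s)f_{\bx(y)}(s)$. There is $U:\cS\to[0,n]$ such that
\[
\varphi\le\beta\delta+U-KU.
\]
\end{lemma}
\begin{proof}
Run the chain from $y$, with features $\bx_0=\bx(y),\bx_1,\dots$. Let $\bPi_i=\bI-\eta\bx_i\bx_i^\top$ and $\bG_i=\bPi_n\cdots\bPi_i$. Each $\bPi_i$ is nonexpansive, and $\|\bx_i-\bPi_{i+1}\bx_i\|\le\eta$. Thus, for $0\le i<n$,
\[
(K^i\varphi)(y)\le\E\|\bPi_{i+n+1}\cdots\bPi_{i+2}\bx_i\|\le\eta+\E\|\bG_{i+1}\bx_i\|.
\]
On every path, the Frobenius norms satisfy
\[
\|\bG_i\|_F^2=\|\bG_{i+1}\|_F^2-(2\eta-\eta^2\|\bx_i\|^2)\|\bG_{i+1}\bx_i\|^2.
\]
Summing gives $\sum_{i<n}\|\bG_{i+1}\bx_i\|^2\le d/\eta$. By Cauchy--Schwarz,
\[
\bar\varphi:=\frac1n\sum_{i<n}K^i\varphi\le\eta+\sqrt{\frac d{\eta n}}\le2\eta=\beta\delta.
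\]
Finally, $U=\sum_{i<n}(1-\frac{i+1}n)K^i\varphi$ lies in $[0,n]$ and satisfies $U-KU=\varphi-\bar\varphi$.
\end{proof}

\begin{lemma}\label{lem:perc}
Suppose that the main loop has made $i$ updates, of which $i_0$ have $\bg^\top\bth^*<\delta/4$. Then $i\le(24B/\delta)^2(1+i_0)\le\Lambda(1+i_0)$.
\end{lemma}
\begin{proof}
Let $\bth_i$ be the vector after $i$ updates. By \eqref{eq:g}, $\|\bth_{i+1}\|^2\le(\|\bth_i\|+\frac\delta{8B})^2+9$. Induction gives $\|\bth_i\|\le\frac{\delta i}{8B}+3\sqrt i$. Therefore
\[
\frac{\delta i}4-4Bi_0\le\bth_i^\top\bth^*\le\frac{\delta i}8+3B\sqrt i\le\frac{3\delta i}{16}+\frac{36B^2}\delta.
\]
Rearrange and use \eqref{eq:Lambda}.
\end{proof}

\section{Accuracy of the Virtual Resets}

We consider one slot of the unstopped $\Walk_{j+1}$, with anchor $y$ and $\bz=\bx(y)$. We condition on the history at its opening. A draw at state $s$ is \emph{mistaken} for this slot if $|\bxi^\top\bx(s)-f_{\bz}(s)|>\beta$.

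\begin{lemma}\label{lem:fore}
For every fixed $N$, the expected number of mistaken draws following calls $1,\dots,N$ is at most $\beta^{-2}(B^2/\lambda^2+\lambda N)$.
\end{lemma}
\begin{proof}
At a draw, let $e=(\bxi-\bxi_{\bz})^\top\bx(s)$. If a rehearsal starts, its label $\|\brho_n\|$ lies in $[0,1]$ and has mean $\bxi_{\bz}^\top\bx(s)$, by Lemma~\ref{lem:linear}(b). Here we complete an aborted rehearsal according to our conventions. Thus the expected change in $\|\bxi-\bxi_{\bz}\|^2$ is at most
\[
-2\lambda e^2+\lambda^2(e^2+1)\le-\lambda(e^2-\lambda).
\]
Each draw starts a rehearsal for this slot with probability $\lambda$. Summing over the draws gives $\lambda^2\,\E\sum(e^2-\lambda)\le B^2$. A mistaken draw has $e^2>\beta^2$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:slot}
With probability at least $1-3p$, both of the following hold.
\begin{enumerate}
\item[(i)] Any vector returned by the slot's tester has $\bg^\top\bth^*\ge\delta/4$.
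\item[(ii)] If $y$ is useful, the slot can become inactive only after starting a probe at a mistaken draw.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a request and its matrix $\bW$ from Lemma~\ref{lem:linear}(c). Consider a probe that starts at $s$. Its first $\tau$ calls follow the chain $K$, independently of $\tau$. So, given the history at its start,
\[
\E[nc_\tau\bx_\tau]=\E\sum_{i=1}^nc_i\bx_i=\bz-\E\brho_n,
\]
which is within $f_{\bz}(s)$ of $\bz$. Given also $\tau$ and the first $\tau$ calls, the mean of $\bo$ is $\bW\bx_\tau$.

Over the $M$ probes of the batch, the vectors $nc_\tau\bx_\tau-(\bz-\E\brho_n)$ form a martingale difference sequence. So do the vectors $nc_\tau(\bo-\bW\bx_\tau)$. We pad both with zeros if the batch is not completed. Their coordinates are bounded by $2n$. By the Azuma--Hoeffding inequality in each coordinate, each of the two averages has norm above $\beta$ with probability at most
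\[
2d\exp\bigl(-M\beta^2/(8dn^2)\bigr)\le p/R.
\]
Exclude these events for all $R$ requests. Also exclude the failure event of Proposition~\ref{prop:test} for $\nu=K(y,\cdot)$, which is admissible by Lemma~\ref{lem:linear}(a). For this purpose, requests that are never answered can be given exact answers. The total excluded probability is at most $3p$.

If a batch passes its check, then
\[
\|\hat\bo-\bW\bz\|\le\|\hat\bo-\bW\hat\bz\|+B\|\hat\bz-\bz\|\le\beta+4B\beta\le\sigma.
\]
So every answer that the tester receives is accurate, which proves (i). A probe started at a draw that is not mistaken has $f_{\bz}(s)\le3\beta$. If all probes are of this kind, then $\|\hat\bz-\bz\|\le4\beta$ for every completed batch, and no check fails. If $y$ is useful, the tester does not pass either. This proves (ii).
\end{proof}

\section{Proof of Lemma~\ref{lem:spread}}\label{app:spread}

The case $j=0$ follows from Lemma~\ref{lem:dom}. Assume the claim for $j$, and consider the unstopped $\Walk_{j+1}$ from $s$. Let $Y_t$ and $Y_t'$ be the states where its $t$-th call starts and ends. Then $Y_{t+1}=Y_t'$ unless an experiment takes place between the two calls. Any term involving a state that is undefined because of an abort is taken to be zero.

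For nonnegative variables $Z_t$ determined by the unstopped process, define
\begin{equation}\label{eq:avg}
\langle Z_t\rangle:=\E Z_N=\frac1\Lambda\E\sum_{t=1}^NZ_t.
\end{equation}
The equality holds because $\Pr(N=t)=\Pr(N\ge t)/\Lambda$. If $\E\sum_{t\le N}Z_t\le a+bN$ for every fixed $N$, then $\langle Z_t\rangle\le a/\Lambda+b$. We must bound
\[
\bigl(K_{j+1}(\Delta\one_G)\bigr)(s)=\langle(\Delta\one_G)(Y_t')\rangle.
\]

\paragraph{New neighborhoods.}
Suppose that a draw follows call $t-1$, that some slot is empty at that draw, and that $Y_t$ is useful. In this case, let
\[
C_t=\cN(Y_t)\setminus\bigcup\{\cN(y):y\text{ is a useful anchor stored before that draw}\}.
\]
In all other cases, let $C_t=\emptyset$.

Fix a state $s'$. Whenever $s'\in C_t$, the draw stores $Y_t$ as an anchor with probability $m/\Lambda$. Once this has happened, $s'$ belongs to no later set $C_{t'}$. Therefore $\E\sum_t\one\{s'\in C_t\}\le\Lambda/m$. Summing against $\bar\nu$ gives
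\[
\E\sum_t\bar\nu(G\cap C_t)\le\frac\Lambda m\bar\nu(G).
\]
The set $C_t$ is determined before call $t$ starts. So, the induction hypothesis applies to $G\cap C_t$ conditionally on the past, and
\begin{equation}\label{eq:new}
\langle(\Delta\one_{G\cap C_t})(Y_t')\rangle\le\frac{\bar\nu(G)}{m^{j+1}}+4j\delta.
\end{equation}

\paragraph{The remaining calls.}
If $Y_t'\notin C_t$, then one of the following five cases occurs. We bound the contribution of each to $\langle\Delta(Y_t')\rangle$, using $\Delta\le1$.

\emph{Case 1: $t=1$, or one of calls $t-1$ and $t$ belongs to a job.} A draw starts a job with probability at most $2\bar m\lambda$, and each job affects at most $n+2$ indices. The contribution is at most
\[
1/\Lambda+2\bar m\lambda(n+2)\le7\bar mn\Lambda^{-1/6}.
\]

\emph{Case 2: all slots are open when call $t$ starts.} By \eqref{eq:avg}, the contribution is at most the probability that the walk opens $\bar m$ slots before it stops. After each call, it stops with probability $1/\Lambda$ and opens a slot with probability at most $m/\Lambda$. This gives at most $(m/(m+1))^{\bar m}\le\delta$.

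\emph{Case 3: $Y_t$ is not useful.} The conditional mean of $\Delta(Y_t')$ is then below $\delta$, so the contribution is at most $\delta$.

\emph{Case 4: $Y_t'\notin\cN(Y_t)$.} By Markov's inequality, this has conditional probability at most $\varphi(Y_t)/\beta$. For fixed $N$, Lemma~\ref{lem:recon} gives
\[
\E\sum_{t\le N}\varphi(Y_t)\le\beta\delta N+\E\sum_{t\le N}\bigl(U(Y_t)-U(Y_t')\bigr)\le\beta\delta N+n(1+\bar m\lambda'N).
\]
Indeed, the sum telescopes except at experiments, whose expected number is at most $\bar m\lambda'N$. The contribution is at most $\delta+2\bar mn\beta^{-1}\Lambda^{-1/6}$.

\emph{Case 5: a draw follows call $t$, and $Y_t'\in\cN(y)$ for a useful anchor $y$ of an open slot.} Fix one of the $\bar m$ slots. By Lemma~\ref{lem:fore}, the expected number of its mistaken draws up to the geometric time $N$ is at most $2B^2\beta^{-2}\Lambda^{2/3}$. There are three possibilities.
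\begin{itemize}
\item The forecast $\bxi^\top\bx(Y_t')$ exceeds $2\beta$. Then the draw is mistaken. This contributes at most $2B^2\beta^{-2}\Lambda^{-1/3}$.
\item The forecast is at most $2\beta$ and the slot is active. Each such draw starts a probe with probability $\lambda'$, and the slot makes at most $RM$ probes. This contributes at most $RM/(\lambda'\Lambda)=RM\Lambda^{-1/6}$.
\item The slot is inactive. By \eqref{eq:avg}, this contributes at most the probability that, at the end of call $N$, the slot is inactive and has a useful anchor. By Lemma~\ref{lem:slot}(ii), that probability is at most
\[
3p+\lambda'\cdot2B^2\beta^{-2}\Lambda^{2/3}\le(3+2B^2\beta^{-2})\Lambda^{-1/6}.
\]
\end{itemize}

Since $M\ge8n^2/\beta^2$, the five cases together contribute at most
\[
3\delta+\bar m\Bigl(7n+\frac{2n}\beta+\frac{4B^2}{\beta^2}+RM+3\Bigr)\Lambda^{-1/6}\le3\delta+5\bar mB^2RM\Lambda^{-1/6}\le4\delta,
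\]
by \eqref{eq:Lambda}. Adding \eqref{eq:new} completes the induction.\qed

\section{Proof of Theorem~\ref{thm:main}}

\paragraph{Regret of one walk.}
Let $O_j(s)$ be the expected sum of $\Delta$ over the end states of all calls to $\Walk_0$ inside a $\Walk_j$ from $s$, whether or not it is aborted. We claim that $O_j=\Lambda^jK_j\Delta$. This is clear for $j=0$. If it holds for $j$, then \eqref{eq:avg} gives
\[
O_{j+1}(s)=\E\sum_{t\le N}O_j(Y_t)=\Lambda^j\,\E\sum_{t\le N}\Delta(Y_t')=\Lambda^{j+1}(K_{j+1}\Delta)(s).
\]
Lemma~\ref{lem:spread} with $G=\cS$ now yields $O_k\le\Lambda^k(d/m^k+4k\delta)$.

Measure regret in units of $H$, so that each action costs at most one. The quantity $O_k$ accounts for every greedy action, except for the first action of the walk and those that directly follow an experiment. The expected number of draws at all levels is at most $\sum_{j=1}^k\Lambda^j\le2\Lambda^k$. Hence there are at most $2\bar m\lambda'\Lambda^k$ experiments in expectation. Each costs at most $2H+1\le3H$ in expectation, including the action that follows it. By \eqref{eq:Lambda}, the expected regret of one top-level walk is at most
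\begin{equation}\label{eq:one}
H\Bigl(1+6H\bar m\lambda'\Lambda^k+\Lambda^k\Bigl(\frac d{m^k}+4k\delta\Bigr)\Bigr)\le H\Lambda^k\Bigl(\frac d{m^k}+6k\delta\Bigr)\le\frac\varepsilon2\Lambda^k.
\end{equation}
This holds for every starting state and every $\bth$.

\paragraph{Number of walks.}
After each call to $\Walk_0$, all $k$ levels stop together with probability $\Lambda^{-k}$. So, in expectation, at most $T\Lambda^{-k}$ top-level walks return within the first $T$ steps. Every other completed walk ends with an update.

At most one slot is opened per step. By Lemma~\ref{lem:slot}(i), the expected number of updates with $\bg^\top\bth^*<\delta/4$ is at most $3pT$. By Lemma~\ref{lem:perc}, the expected number of all updates is at most $\Lambda(1+3pT)\le\Lambda+T\Lambda^{-k}$.

Whether a walk starts before time $T$ is known when it starts, and all regret terms are nonnegative. Hence we may sum \eqref{eq:one} over these walks:
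\[
\Reg(T)\le\frac\varepsilon2\Lambda^k\bigl(1+\Lambda+2T\Lambda^{-k}\bigr)\le\varepsilon T+\Lambda^{k+1}.
\]

\paragraph{Resources.}
At most one walk runs at each level, so there are at most $k\bar m$ slots. Since $\log(1/p)=\cO(k\log X)$, each slot stores $\cO(k^2\log^2X)$ vectors. Together with $\bar m=\cO((dH/\varepsilon)^{1/k}\log X)$, this gives the memory bound. A draw can select its slot before evaluating the forecast, so each step involves only a constant number of slots. It costs at most a constant number of inner products per action and per vector in those slots.\qed

\section{Proof of Proposition~\ref{prop:test}}\label{app:test}

\subsection{Construction}

The following parameters are local to this appendix:
\begin{gather*}
\zeta=\frac\delta{1120H^3},\qquad \chi=\frac1{8H^2},\qquad \kappa=\frac{4B}\chi,\qquad L=\Bigl\lceil2H\log\frac1\zeta\Bigr\rceil,\\
J=\Bigl\lceil\frac{18B^2\log A}{\zeta^2}\Bigr\rceil,\qquad \alpha=\frac1{6B}\sqrt{\frac{8\log A}J},\qquad \ell=\Bigl\lceil5\log\frac{4dLJA}{\zeta p}\Bigr\rceil,\\
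n_1=\Bigl\lceil\frac{\kappa^2A\ell d}{\zeta^2}\Bigr\rceil,\qquad n_2=\Bigl\lceil\frac{256H^3B^2\ell n_1}{\chi^2\zeta^2}\Bigr\rceil,\qquad \sigma'=\frac{\chi\zeta}{4\kappa n_2},\qquad \sigma=\frac{\sigma'}{7B\sqrt d}.
\end{gather*}
As long as the answers are accurate, the outputs described below have norm at most $7B\sqrt d$. We divide them by this number and rescale the answers, so each expectation is obtained within $\sigma'$. An output that exceeds the bound is replaced by zero. Expectations over trajectories are taken with $s_0\sim\nu$, and the missing mass contributes zero. A \emph{geometric number} of steps equals $i\ge0$ with probability $(1-\gamma)\gamma^i$.

\paragraph{Bonus of a policy.}
For a stationary policy $\pi$, follow $\pi$ for a geometric number of steps and draw a uniform action. Let $D_\pi$ be the law of the resulting pair, and let $\bSig_\pi=D_\pi(\bphi\bphi^\top)$. For any $\bw$, the vector $\bSig_\pi\bw$ is the value of an experiment. Draw independent uniform $\bv_1,\dots,\bv_\ell\in\{-1,1\}^d$. From each $\bv_l$, make $n_1$ updates $\bw\leftarrow\bw-\bSig_\pi\bw$, using the answers, to obtain $\bw_l$. Define
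\[
b_\pi(s)=\min\Bigl\{1,\ \zeta+\kappa\max_{a,l}|\bphi(s,a)^\top\bw_l|\Bigr\}.
\]

\paragraph{TD critic.}
The tester keeps a \emph{cover}, which is a list of $\ell$ policies. Given $\varrho\in\{0,1-\gamma\}$, functions $f,h:\cS\to[0,1]$, and a policy $\pi$, the routine $\Fit(\varrho,f,h,\pi)$ estimates the solution $q$ of
\begin{equation}\label{eq:bell}
q=\varrho r+\gamma P\bigl(f+h\,\langle\pi,q\rangle\bigr),\qquad\text{where }\langle\pi,q\rangle(s)=\sum_a\pi(a\mid s)q(s,a).
\end{equation}
Its experiment picks $\pi'$ uniformly from the cover and generates a pair from $D_{\pi'}$. It advances this pair by a geometric number of steps under $\pi$, reaching $(s,a)$. It then takes action $a$, observes $s'$, and draws $a'\sim\pi(\cdot\mid s')$. With $\bx=\bphi(s,a)$ and $\bx'=\gamma h(s')\bphi(s',a')$, it outputs the TD(0) direction
\[
\bigl(\varrho r(s,a)+\gamma f(s')+(\bx'-\bx)^\top\bw\bigr)\bx.
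\]
Starting at $\bw=\mathbf0$, the routine makes $n_2$ unprojected updates along the answers, with stepsize $1/(8H)$. It returns the average of the iterates numbered $0,\dots,n_2-1$.

\paragraph{Exploration.}
Initially, the cover consists of uniform policies and $u\equiv1$. Perform the following round $L$ times. For $i=1,\dots,J$, set
\[
\pi_i(a\mid s)\propto\exp\Bigl(\alpha\,\bphi(s,a)^\top\sum_{i'<i}\hat\bw_{i'}\Bigr),\qquad b_i=b_{\pi_i},\qquad \hat\bw_i=\Fit\bigl(0,(1-\gamma)b_i,1-u,\pi_i\bigr).
\]
At the end of the round, the cover becomes $\pi_{i_1},\dots,\pi_{i_\ell}$, and $u$ becomes $u'=\min_lb_{i_l}$. The indices $i_l$ are independent and uniform in $\{1,\dots,J\}$. They are drawn before the round, so only the selected policies and bonuses need to be kept. Thus, the tester stores $\cO(\ell^2)$ vectors.

\paragraph{Decision.}
With the final cover, set $\hat q_0=0$. For $i<L$, let $\hat q_{i+1}$ be $\bphi^\top\Fit(1-\gamma,\max_a\hat q_i,0,\pi)$ clipped to $[0,1]$, where $\pi$ is uniform. Let $\hat a$ be greedy for $\hat q_L$. Request estimates
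\[
\hat\Delta\approx\nu\bigl(\hat q_L(\cdot,\hat a)-\hat q_L(\cdot,a_{\bth})\bigr),\qquad \bg\approx\nu\bigl(\bphi(\cdot,\hat a)-\bphi(\cdot,a_{\bth})\bigr).
\]
Return $\bg$ if $\hat\Delta\ge3\delta/4$ and \eqref{eq:g} holds. Otherwise, pass. The number of requests is $R=LJ(\ell n_1+n_2)+Ln_2+2$.

\subsection{Analysis}

\paragraph{Step 1: Exceptional states.}
Let $\bGam_\pi=(\bI-\bSig_\pi)^{n_1}$. Within a round, let $\bar b=\frac1J\sum_ib_i$. Let $\cB$ be the set of states $s$ such that either
\begin{itemize}
\item $\max_l|\bphi(s,a)^\top\bGam_\pi\bv_l|<\frac12\|\bGam_\pi\bphi(s,a)\|$ for some action and some bonus computation, or
\item $u'(s)>2\bar b(s)$ in some round.
\end{itemize}
A uniform sign vector $\bv$ has $\E(\be^\top\bv)^2=\|\be\|^2$ and $\E(\be^\top\bv)^4\le3\|\be\|^4$. By the Paley--Zygmund inequality, $|\be^\top\bv|\ge\|\be\|/2$ with probability at least $3/16$. The indices $i_l$ do not affect the requests of their round, so they are independent of its bonuses. By Markov's inequality, $u'(s)>2\bar b(s)$ has probability at most $2^{-\ell}$. Thus, for each $s$,
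\[
\Pr(s\in\cB)\le LJA(13/16)^\ell+L2^{-\ell}\le2LJAe^{-\ell/5}.
\]
Since $\bar\nu(\cS)\le d$, Markov's inequality gives $\bar\nu(\cB)\le\zeta/2$ with probability at least $1-p$. From now on, we assume this event and that all the answers are accurate. Under any policy, each $s_t$ then lies in $\cB$ with probability at most $\zeta/2$.

\paragraph{Step 2: The bonus.}
Since $\bI-\bSig_\pi$ is nonexpansive, $\|\bw_l-\bGam_\pi\bv_l\|\le n_1\sigma'\le\zeta/\kappa$. Hence
\begin{equation}\label{eq:blow}
b_\pi(s)\ge\frac\kappa2\max_a\|\bGam_\pi\bphi(s,a)\|\qquad\text{if }s\notin\cB\text{ and }b_\pi(s)<1.
\end{equation}
Also, $x(1-x)^{2n_1}\le1/n_1$ on $[0,1]$, so $\|\bGam_\pi\bv_l\|_{\bSig_\pi}^2\le d/n_1$. Bounding the maximum over $a$ and $l$ by the root of the sum of squares, and using Cauchy--Schwarz, we get
\begin{equation}\label{eq:bup}
(1-\gamma)\,\E^\pi\sum_t\gamma^tb_\pi(s_t)\le2\zeta+\kappa\sqrt{A\ell d/n_1}\le3\zeta.
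\end{equation}

\paragraph{Step 3: A robust bound for the critic.}
In every call to $\Fit$, the function $f+h\langle\pi,q\rangle$ in \eqref{eq:bell} lies in $[0,1]$. So $q=\bphi^\top\bw^\circ$ with $\|\bw^\circ\|\le B$. We claim that the output $\hat\bw$ satisfies $\|\hat\bw\|\le3B$ and
\begin{equation}\label{eq:fit}
\max_a|\bphi(s,a)^\top\hat\bw-q(s,a)|\le\chi u(s)\qquad\text{if }s\notin\cB\text{ and }u(s)<1.
\end{equation}

Let $\bar D$ be the average of $D_{\pi'}$ over the cover, and let $P_\pi$ be the kernel of $\pi$ on state-action pairs. The pair $(s,a)$ has law $D=(1-\gamma)\sum_i\gamma^i\bar DP_\pi^i$. Hence $\gamma DP_\pi\le D$, and $D\ge D_{\pi'}/(H\ell)$ for each $\pi'$ in the cover. Let $\bSig=\E\bx\bx^\top$ and $\bG=\E\bx(\bx-\bx')^\top$. The first inequality gives $\E(\be^\top\bx')^2\le\gamma\|\be\|_{\bSig}^2$. By Cauchy--Schwarz,
\[
\be^\top\bG\be\ge(1-\sqrt\gamma)\|\be\|_{\bSig}^2\ge\frac{\|\be\|_{\bSig}^2}{2H},\qquad \|\bG\be\|\le2\|\be\|_{\bSig}.
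\]
The mean TD direction is $-\bG(\bw-\bw^\circ)$, and these bounds imply
\[
\Bigl\|\be-\frac{\bG\be}{8H}\Bigr\|^2\le\|\be\|^2-\frac{\|\be\|_{\bSig}^2}{16H^2}.
\]
With exact answers, all errors therefore have norm at most $B$. By telescoping and convexity, their average $\bar\be$ has $\|\bar\be\|_{\bSig}\le4HB/\sqrt{n_2}$. The update is nonexpansive, so inexact answers move each iterate by at most $n_2\sigma'\le\chi\zeta/4$. In particular, all iterates have norm at most $3B$.

For $s$ as in \eqref{eq:fit}, choose $\pi'$ in the cover with $b_{\pi'}(s)=u(s)$. Since $(1-(1-x)^{n_1})^2\le n_1x$ on $[0,1]$,
\[
\|(\bI-\bGam_{\pi'})\bar\be\|\le\sqrt{n_1}\,\|\bar\be\|_{\bSig_{\pi'}}\le\sqrt{n_1H\ell}\,\|\bar\be\|_{\bSig}\le\chi\zeta/4.
\]
By \eqref{eq:blow}, $|\bphi(s,a)^\top\bGam_{\pi'}\bar\be|\le2Bu(s)/\kappa=\chi u(s)/2$. Adding the three terms and using $u\ge\zeta$ proves \eqref{eq:fit}.

\paragraph{Step 4: Each round improves the cover.}
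Let $S_t=\prod_{i<t}(1-u(s_i))$. For a stationary policy $\pi$, define
\[
(\cV^\pi f)(s)=\E^\pi\Bigl[\sum_t\gamma^tS_tf(s_t)\Bigm|s_0=s\Bigr],\qquad \psi=\max_\pi\cV^\pi u,\qquad \Psi=\nu(\psi).
\]
Thus, $\psi$ is the optimal value in an MDP that stops with probability $u$ and pays one upon stopping. One policy attains the maximum at all states, and
\begin{equation}\label{eq:psi}
\psi=u+(1-u)\gamma\max_aP\psi,\qquad \zeta\le u\le\psi\le1.
\end{equation}

In iteration $i$ of a round, let $V_i=(1-\gamma)\cV^{\pi_i}b_i$. The critic estimates $q_i=\gamma PV_i\in[0,1]$. Since $V_i=(1-\gamma)b_i+(1-u)\langle\pi_i,q_i\rangle$, every $\pi$ satisfies
\begin{equation}\label{eq:pdl}
(1-\gamma)\cV^\pi b_i=V_i+\cV^\pi\bigl[(1-u)\langle\pi-\pi_i,q_i\rangle\bigr].
\end{equation}
For $J$ gain vectors with entries in $[-3B,3B]$, exponential weights with stepsize $\alpha$ has regret at most $6B\sqrt{J\log(A)/2}\le J\zeta$~\citep[Theorem~2.2]{cbl}. Apply this at each state to the gains $\bphi^\top\hat\bw_i$. Together with \eqref{eq:fit}, it gives
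\[
\frac1J\sum_i(1-u)\langle\pi-\pi_i,q_i\rangle\le\zeta+2\chi u+\one_{\cB}.
\]
Now average \eqref{eq:pdl} over $i$ and integrate against $\nu$. We have $\nu(V_i)\le3\zeta$ by \eqref{eq:bup}, so
\[
\nu(\cV^\pi\bar b)\le H(3\zeta+2H\zeta+2\chi\Psi)\le5H^2\zeta+\frac\Psi{4H}.
\]
Since $u'\le2\bar b+\one_{\cB}$, it follows that $\nu(\cV^\pi u')\le11H^2\zeta+\Psi/(2H)$.

Let $S_t'$ and $\Psi'$ be defined from $u'$. On every path, $1=S_t+\sum_{i<t}S_iu(s_i)$ and $\sum_tS_t'u'(s_t)\le1$. Multiplying the first identity by $\gamma^tS_t'u'(s_t)$ and summing over $t$ gives
\[
\sum_t\gamma^tS_t'u'(s_t)\le\sum_t\gamma^tS_tu'(s_t)+\gamma\sum_i\gamma^iS_iu(s_i).
\]
Taking expectations and maximizing over $\pi$, we obtain
\[
\Psi'\le\Bigl(1-\frac1{2H}\Bigr)\Psi+11H^2\zeta.
\]
After $L$ rounds, $\Psi\le\zeta+22H^3\zeta\le23H^3\zeta$.

\paragraph{Step 5: The decision is correct.}
Let $u$ and $\psi$ refer to the final cover, and let $E_i=\max_a|\hat q_i-q^*|\le1$. We show by induction that $E_i\le2\psi+\gamma^i$ outside $\cB$. This is immediate for $i=0$, and at states where $u=1$. At any other state outside $\cB$, \eqref{eq:fit} gives
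\[
E_{i+1}\le\chi u+\gamma\max_aPE_i\le(1+\chi)u+(1-u)\gamma\max_aPE_i,
\]
where the second step uses $PE_i\le1$. By the induction hypothesis, $PE_i\le2P\psi+\gamma^i+\zeta/2$. Since $\zeta\le u$ and $\chi\le1/2$, \eqref{eq:psi} completes the induction. As $\gamma^L\le\zeta\le\psi$,
\[
\nu(E_L)\le3\Psi+\bar\nu(\cB)\le70H^3\zeta=\delta/16.
\]

The last two answers have error at most $\sigma'\le\delta/(8B)$. Hence $|\hat\Delta-\nu(\Delta)|\le2\nu(E_L)+\sigma'\le\delta/4$. The exact value estimated by $\bg$ has norm at most $2$. Its inner product with $\bth$ is nonpositive, because $a_{\bth}$ is greedy. So \eqref{eq:g} holds. If $\nu(\Delta)\ge\delta$, then $\hat\Delta\ge3\delta/4$ and the tester returns $\bg$, which proves (ii). Conversely, if it returns $\bg$, then $\nu(\Delta)\ge\delta/2$ and
\[
\bg^\top\bth^*\ge\nu\bigl(q^*(\cdot,\hat a)-q^*(\cdot,a_{\bth})\bigr)-B\sigma'\ge\nu(\Delta)-2\nu(E_L)-\frac\delta8\ge\frac\delta4.
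\]
This proves (i).\qed

\end{document}
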